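# A Sharp Approximation Threshold for Arrow-Debreu Markets with Homogeneous Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study exchange markets with $m$ goods whose concave utilities are homogeneous of degree one and are accessed by demand queries. A $\theta$-equilibrium consists of prices and a feasible allocation in which every player gets at least $1/\theta$ of the utility that her income can buy. Her bundle is not required to be affordable. Let $\kappa\le m$ bound the factor by which unequal prices of the same total can raise a player's cost of living above its value at equal prices. We show that the best factor guaranteed by a polynomial number of queries, with one polynomial for all $\kappa$, is $(1+o(1))\ln\ln\kappa$ as $\kappa\to\infty$. For $\kappa\ge 6$, a saddle-point algorithm reaches $\theta=\ln\ln\kappa+4$. Conversely, for every fixed $c<1$ and all large $\kappa$, there are markets with $\kappa\le m\le\exp(\kappa^6)$ on which, under a specified tie-breaking rule, every randomized algorithm needs more than $2^{m^{1/3}}$ queries to reach $\theta=c\ln\ln\kappa$. In particular, in this model Ye's tax path cannot be followed efficiently to any fixed tax rate below one.

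## 1 Introduction

In the exchange market of Arrow and Debreu [1], each player sells her endowment and buys the best bundle that the proceeds allow. If budgets are fixed in advance, as in Fisher's model, then an equilibrium for homogeneous utilities solves a convex program (Eisenberg [7]). The difficulty of the exchange model is that budgets depend on prices.

For linear utilities, Nenakhov and Primak [14] and Jain [10] found a convex formulation, and Ye [20] solved it by an interior-point method. Ye inflates the supplies, or alternatively the utilities, by a factor $\theta$, and drives $\theta$ down to 1. He also describes a path to equilibrium indexed by a tax rate, and asks how general concave utilities might be handled. His inflated problem makes sense for all homogeneous utilities. We ask how far its parameter can be driven down.

It cannot be expected to reach 1, because the problem is PPAD-hard for Leontief utilities [4] and for some CES utilities [3]. For other classes of utilities, hardness with a small constant clearing error and exactly optimal bundles was proved by Rubinstein [17] and Deligkas et al. [5]. With approximately optimal bundles, Deligkas et al. [6] obtained hardness for some constant error under the PCP-for-PPAD conjecture, a proof of which is announced in [15]. Lower bounds for price adjustment are due to Saari and Simon [18] and Papadimitriou and Yannakakis [16]; see also Hirsch et al. [9]. On the positive side, Garg, Tao and Végh [8] obtained a factor 2 for Fisher markets with arbitrary concave utilities. None of these results locates the threshold for exchange markets.

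We determine that threshold in the demand-query model, including its leading constant. It is governed by the parameter $\kappa$ defined in (2) below.

First, we give an algorithm with factor $\ln\ln\kappa+4$ (Theorem 1). It maintains two price vectors. One only rises. The other has small total value and is recomputed at every step. The two form a saddle point of a convex-concave function.

Second, we show that every fixed fraction of $\ln\ln\kappa$ below one requires exponentially many queries (Theorem 2). The bound is unconditional, allows randomization and unlimited computation, and applies even if only the prices must be reported. It also applies to any stricter notion of approximation, such as one that requires affordable bundles. Our hard markets have $m$ exponential in a power of $\kappa$. In terms of $m$ alone, the excluded factor is $(1-o(1))\ln\ln\ln m$.

Several tools in the lower bound are borrowed. Hiding a long chain so that each query reveals one link is standard [9, 13]. Lemma 2 adapts the common-prefix recursion that Bun, Nissim, Stemmer and Vadhan [2] used for the private interior point problem, and combines it with heavy paths [19]. Ties are broken by memoryless random shifts, as in [11].

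## 2 A Saddle-Point Algorithm for the Inflated Equilibrium Problem

### 2.1 The model

There are $m$ goods and $n$ players. Player $i$ owns $w_i\in R^m_+$, and $\sum_i w_i=e$, the vector of ones. We write $\|\cdot\|$ for the $\ell_1$ norm and $\Delta=\{p\ge0:\|p\|=1\}$. Each utility $u_i:R^m_+\to R_+$ is continuous, concave, nondecreasing and homogeneous of degree one, with $u_i(e)>0$. The cost of one unit of utility,

$$c_i(p)=\inf\{p^Tx:\ u_i(x)\ge1\},$$

is concave, nondecreasing and homogeneous, and hence superadditive.

A *demand query* names a player $i$ and a price vector $p$. It returns a bundle $a_i(p)$ with $u_i(a_i(p))\ge1$ and $p^Ta_i(p)=c_i(p)$. This is equivalent to reporting a demanded bundle and its utility. The vector $a_i(p)$ is a supergradient of $c_i$ at $p$.

A *$\theta$-equilibrium* is a nonzero $p\ge0$ together with bundles $x_i\ge0$ such that

$$\sum_i x_i\le e,\qquad \theta\,u_i(x_i)\,c_i(p)\ge p^Tw_i\quad\forall i. \tag{1}$$

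For linear utilities, these are the constraints of problem (23) in [20]. Every competitive equilibrium satisfies (1) with $\theta=1$.

The market has *concentration at most $\kappa$* if

$$c_i(p)\le\kappa\,c_i(e/m)\quad\forall i,\ \forall p\in\Delta. \tag{2}$$

Since $p\le e$ on $\Delta$, this always holds with $\kappa=m$.

When all $c_i(p)$ are positive, define

$$\mathrm{load}(p,r)=\sum_i p^Tw_i\,\frac{c_i(r)}{c_i(p)}.$$

We use two standard facts. On a compact convex set of Euclidean diameter $d$, projected online gradient ascent against vectors of Euclidean norm at most $L$ has average regret at most $\varepsilon$ after $O((dL/\varepsilon)^2)$ steps [21]. For a convex-concave function with subgradients bounded by $L$, the averaged subgradient method reaches duality gap $\varepsilon$ in the same number of steps [12, 13].

**Lemma 1.** *(i) If $(p,x)$ is a $\theta$-equilibrium and all $c_i(p)>0$, then $\mathrm{load}(p,r)\le\theta\|r\|$ for all $r\ge0$.*

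*(ii) If $p>0$, $\theta\ge1$, and $\mathrm{load}(p,r)\le\theta-1/2$ for all $r\in\Delta$, then bundles satisfying (1) can be computed with $\mathrm{poly}(m,n,\theta)$ queries and operations.*

*Proof.* For (i), sum the inequalities $r^Tx_i\ge u_i(x_i)c_i(r)$ and use (1).

For (ii), put $U_i=p^Tw_i/c_i(p)$ and $X(r)=\sum_iU_ia_i(r)$. On $\Delta'=\{r\in\Delta:r\ge e/(4\theta m)\}$ we have $r^TX(r)\le\theta-1/2$, so the entries of $X(r)$ are at most $4\theta^2m$. Run online gradient ascent on $\Delta'$ against the vectors $X(r)$. Their average $\bar X=\sum_iU_i\bar a_i$ satisfies $r^T\bar X\le\theta-1/4$ on $\Delta'$ after polynomially many steps. Evaluating at the vertices of $\Delta'$ gives $\bar X\le\theta e$. By concavity $u_i(\bar a_i)\ge1$, so $x_i=U_i\bar a_i/\theta$ satisfies (1). ∎

### 2.2 The algorithm and its analysis

Let $\kappa\ge6$ satisfy (2). Set

$$p^0=e/m,\qquad \rho=2\ln\kappa,\qquad \alpha=\ln(1+\rho)+2,\qquad \varepsilon=1/(128\kappa^2).$$

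Note that $\alpha+2\le\kappa$. Given $p^t$, define

$$K_t(p,y)=\alpha\|p\|-\sum_i w_i^Tp^t\,\ln\Big(1+\frac{c_i(p)}{c_i(y)}\Big)-\sum_i w_i^Ty\,\ln\frac{c_i(p)}{c_i(p^0)}$$

on the sets

$$P_t=\{p\ge p^t:\|p\|\le\alpha+2\},\qquad Y=\{y\ge p^0/\rho:\|y\|\le\alpha+2\}.$$

The function $-\ln(1+s/s')$ is convex and decreasing in $s$, and concave and increasing in $s'$. Hence $K_t$ is convex in $p$ and concave in $y$.

Iteration $t$ computes $(p^{t+1},y^{t+1})\in P_t\times Y$ with

$$\max_{y\in Y}K_t(p^{t+1},y)-\min_{p\in P_t}K_t(p,y^{t+1})\le\varepsilon. \tag{3}$$

If $\|p^{t+1}-p^t\|\le1/(4\kappa)$, the algorithm stops and announces the prices $p^{t+1}+y^{t+1}$.

**Theorem 1.** *Given $\kappa\ge6$ satisfying (2), a $(\ln\ln\kappa+4)$-equilibrium can be computed deterministically with a number of demand queries and real operations, including logarithms, that is polynomial in $m$ and $n$. This holds for every tie-breaking rule.*

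*Proof.* We may assume $\kappa\le\max\{m,6\}$. The $j$th entry of $a_i(p)/c_i(p)$ is at most $1/p_j$. So the subgradients of $K_t$ are polynomially bounded, and (3) can be reached in polynomially many steps. Each iteration but the last raises $\|p^t\|$ by more than $1/(4\kappa)$, so there are at most $5\kappa^2$ iterations.

We first show that the bound on $\|p\|$ never becomes tight. Let $\Psi_t(p)=\max_{y\in Y}K_t(p,y)$. By (3), $\Psi_t(p^{t+1})\le\Psi_t(p^t)+\varepsilon$. Since $p^t\ge p^{t-1}$, we have $\Psi_t\le\Psi_{t-1}$. Also $\Psi_0(p^0)\le\alpha$. Therefore $\Psi_t(p^{t+1})\le\alpha+1$.

For $p\in P_t$, condition (2) gives $\ln(c_i(p)/c_i(p^0))\le\ln(\kappa(\alpha+2))\le\rho$. Choosing $y=p/\rho$ yields

$$\Psi_t(p)\ge\alpha\|p\|-\|p\|\ln(1+\rho)-\|p\|=\|p\|.$$

Thus $\|p^{t+1}\|\le\alpha+1$.

Now let $p=p^{t+1}$ and $y=y^{t+1}$ be the last iterates. Take $r\in\Delta$ and $s=1/(8\kappa\alpha)$. Then $p+sr\in P_t$, and (3) gives $K_t(p+sr,y)\ge K_t(p,y)-\varepsilon$. By superadditivity,

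$$\sum_i w_i^Tp^t\ln\Big(1+\frac{s\,c_i(r)}{c_i(p)+c_i(y)}\Big)+\sum_i w_i^Ty\ln\Big(1+\frac{s\,c_i(r)}{c_i(p)}\Big)\le\alpha s+\varepsilon.$$

We have $c_i(r)/c_i(p)\le\kappa$, and $\ln(1+z)\ge z/(1+s\kappa)$ for $0\le z\le s\kappa$. Moreover $c_i(p+y)\ge c_i(p)+c_i(y)$. Hence

$$\sum_i w_i^T(p^t+y)\frac{c_i(r)}{c_i(p+y)}\le(1+s\kappa)(\alpha+\varepsilon/s)\le\alpha+\frac14.$$

The remaining incomes $w_i^T(p-p^t)$ add at most $\kappa\|p-p^t\|\le1/4$. So $\mathrm{load}(p+y,r)\le\alpha+1/2$. Apply Lemma 1(ii) with $\theta=\alpha+1\le\ln\ln\kappa+4$. ∎

## 3 A Market on Which the Algorithm Is Asymptotically Optimal

This section and the next prove the following theorem.

**Theorem 2.** *Fix an integer $q\ge4$. For every sufficiently large $\kappa$ there are $m$ and $n$, with $\kappa\le m\le\exp(\kappa^6)$ and $n\le m^2$, and a distribution over markets with demand oracles, such that the following hold.*

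1. *Each market has $m$ goods, $n$ players, concentration at most $\kappa$, and piecewise linear homogeneous concave utilities.*
2. *Any randomized algorithm making at most $2^{m^{1/3}}$ queries outputs the prices of a $\theta$-equilibrium with $\theta\le(1-2/q)\ln\ln\kappa$ with probability at most $2^{-m^{1/3}}$.*

The idea comes from a chain of goods in which the owner of good $a$ needs all later goods. If prices are concentrated early in the chain, the load on the last good is $\sum_a p_a/\sum_{b>a}p_b$. This is at least about $T$ if the tail of the prices falls from 1 to $e^{-T}$. We imitate such a chain of exponential length and hide its end. The main danger is that an algorithm spreads the prices over many links, so that no single good is overloaded. The next lemma is used to force a short list of later links to carry a substantial price.

### 3.1 Common interior points

View $X_D=\{0,\dots,2^D-1\}$ as the leaves of the binary tree of dyadic intervals. A *measure* is a nonnegative vector indexed by $X_D$. Let $\mathrm{hull}(\nu)$ be the interval from the least to the greatest point of the support of $\nu$. Put $D_0=D$ and $D_{i+1}=\lceil\log_2D_i\rceil$, and assume $D_3\ge2$.

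**Lemma 2.** *Let $Q$ be a positive integer. One can assign a set $S(y,\eta)\subseteq X_D$ to every measure $y$ and every $\eta>0$ so that the following hold whenever $\|y\|,\|y'\|\le2^{Q-2}(8Q)^{-3}\eta$.*

*(i) $|S(y,\eta)|\le(26Q^2)^4\,2^{D_4}\|y\|/\eta$.*

*(ii) If $\nu\le y$, $\nu\le y'$ and $\|\nu\|\ge\eta$, then $S(y,\eta)\cap S(y',\eta)$ meets $\mathrm{hull}(\nu)$.*

*Proof.* For $j=0,\dots,4$ we define sets $S_j$ for measures on $X_{D_{4-j}}$. We prove (ii), and (i) with exponent $j$ in place of 4, for masses at most $2^{Q-2}(8Q)^{1-j}\eta$. Then $S=S_4$.

Let $S_0(y,\eta)$ be the whole domain if $\|y\|\ge\eta$, and empty otherwise. Both claims are immediate.

Let $j\ge1$ and $\eta'=\eta/(8Q)$. At each internal node, call the edge to the child of larger $y$-mass *heavy*, breaking ties to the left. Call the other edge *light*. The heavy edges form disjoint paths. For such a path $\Pi$, let $y_\Pi(i)$ be the mass of the light child of its node at depth $i$, and zero if there is no such child. The set $S_j(y,\eta)$ consists of:

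- the points of mass greater than $\eta/2$;
- the largest point of the left child of each node whose two children both have mass at least $\eta'$;
- for each heavy path $\Pi$ whose top node has mass greater than $\eta/4$, and each $i\in S_{j-1}(y_\Pi,\eta')$, the two endpoints of the node of $\Pi$ at depth $i+1$, if it exists.

A light edge at least halves the mass. So a node of mass greater than $\eta/4$ lies below at most $Q-1$ light edges. It follows that the paths in the third item satisfy $\sum_\Pi\|y_\Pi\|\le Q\|y\|$. If $B_j$ denotes the coefficient of $\|y\|/\eta$ in the size bound, then $B_j\le2+8Q+16Q^2B_{j-1}\le26Q^2B_{j-1}$. This proves (i).

For (ii), we may assume that no point has $\nu$-mass greater than $\eta/2$. Descend from the root, always to a child of larger $\nu$-mass, until the first node $U$ with $\nu(U)\le\eta/2$. Then $\nu(U)>\eta/4$. A $\nu$-mass of at least $\eta/2$ lies in the siblings of the nodes on this path.

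At most $2Q-2$ edges of the path are light for $y$ or for $y'$. The other edges form at most $2Q-1$ runs. So $\nu$-mass at least $\eta'$ leaves the path either at one of those light edges or along one run.

In the first case, both children of some node have $\nu$-mass at least $\eta'$. The second item then supplies the common point.

In the second case, the run lies on a heavy path $\Pi$ of $y$ and on a heavy path $\Pi'$ of $y'$. Let $\nu'(i)$ be the $\nu$-mass that leaves the run at depth $i$. Then $\nu'\le y_\Pi$ and $\nu'\le y'_{\Pi'}$. By induction, the two recursive sets share a depth $i\in\mathrm{hull}(\nu')$. The node of the run at depth $i+1$ contains $U$, and it misses the mass that left at the least depth in the support of $\nu'$. So $\nu$ has support both inside and outside this node. One of its endpoints therefore lies in $\mathrm{hull}(\nu)$. ∎

### 3.2 Parameters, gauges and menus

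Put $\varphi=1/q$ and let $T$ be a large integer. All asymptotic notation refers to $T\to\infty$ with $q$ fixed. Set

$$\lambda=\lceil\sqrt T\rceil,\quad \zeta=e^{-T},\quad \varepsilon=e^{-2qT},\quad \eta_0=(\zeta e^{-2\lambda})^{1/(1-\varphi)},\quad A=e^\lambda\eta_0^{-\varphi},$$

$$l_0=\lceil\log_2(1/\eta_0)\rceil,\quad M=2^{l_0},\quad J=(l_0+1)\lceil4AT^{10}+1\rceil,\quad \Lambda=e^{T^5},\quad g=\lceil\Lambda^{2J+2}\rceil.$$

Thus $M,J\le e^{O(T)}$, every quantity of size $e^{O(T)}$ is smaller than $g$, and

$$\ln\ln g=\frac{\varphi T}{1-\varphi}+O(\sqrt T). \tag{4}$$

Further, set

$$\tau=g^{-1},\quad\delta=g^{-2},\quad\gamma=g^{-15},\quad N=2g^4,\quad k=g^{11},\quad K=g^{60}.$$

Let $V$ be the integers modulo a prime between $\exp(g^{17})$ and $2\exp(g^{17})$. Its elements are *positions*. Let $D=\lceil|V|^{3/4}\rceil$ and $R=2^D$. The elements of $X_D$ are *ranks*.

**Gauges.** For $\sigma\in\{0,\dots,q\lambda-1\}$, let $W_\sigma$ be the union of the intervals $[\sigma+iq\lambda,\ \sigma+iq\lambda+\lambda]$ over all integers $i$. Define $h_\sigma(0)=0$ and

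$$h_\sigma(\eta)=\exp\Big(-\int_0^{\ln(1/\eta)}\mathbf 1[t\notin W_\sigma]\,dt\Big),\qquad0<\eta\le1.$$

This function is nondecreasing, and $h_\sigma(1)=1$. An interval of length $\ell$ meets $W_\sigma$ in measure within $\lambda$ of $\varphi\ell$. Hence

$$\frac{h_\sigma(\eta')}{h_\sigma(\eta)}\le e^\lambda\Big(\frac{\eta'}{\eta}\Big)^{1-\varphi},\qquad h_\sigma\le e^{2\lambda}h_{\sigma'}. \tag{5}$$

Call $\sigma$ *flat at* $\eta$ if $W_\sigma$ contains all points within $3\ln T$ of $\ln(1/\eta)$. At every $\eta$, a fraction at least $(1-o(1))\varphi$ of the gauges is flat, uniformly in $\eta$. For a gauge that is flat at $\eta$,

$$h_\sigma\Big(\frac{\eta}{4T^2}\Big)=h_\sigma(\eta),\qquad \frac{h_\sigma(\eta')}{h_\sigma(\eta)}\le1+\frac{\eta'}{T\eta}. \tag{6}$$

**Menus.** A *list* is a sequence of $N$ ranks. We identify it with the measure that gives mass $1/N$ to each entry.

**Lemma 3.** *One can assign $M$ menus, each a nondecreasing sequence of $J$ ranks, to every list $y$, and a set $Z(\mu)$ of $e^{O(T)}$ ranks to every measure $\mu$ with $\|\mu\|\le1/\varepsilon$, with the following property. Suppose that $\nu\le y$, $\nu\le\mu$, $\|\nu\|\ge\eta_0$ and $\nu(R-1)=0$. Then, for some $b\in Z(\mu)\cap\mathrm{hull}(\nu)$, the rank $b+1$ occurs in at least a fraction $\min\{1,A\|\nu\|\}$ of the menus of $y$.*

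*Proof.* Apply Lemma 2 with $Q=10qT$. Its hypothesis holds for masses at most $1/\varepsilon$ and thresholds at least $\varepsilon$. We have $D_1=O(g^{17})$, $D_2=e^{O(T)}$ and $2^{D_4}\le2D_3=O(T)$. So the coefficient in Lemma 2(i) is at most $T^{10}$.

Let $Z(\mu)=\bigcup_{l=0}^{l_0}S(\mu,2^{-l})$. Let $n_l$ be the largest power of two not exceeding $\max\{1,2^{l-1}/A\}$; it divides $M$. Number the elements of each $S(y,2^{-l})$ consecutively. For every $l$, menu $i$ receives the ranks $b+1$ for those $b<R-1$ in $S(y,2^{-l})$ whose number is congruent to $i$ modulo $n_l$. Each $l$ contributes at most $4AT^{10}+1$ entries. Pad the menu with zeros to length $J$, and sort it.

Given $\nu$, choose $l$ with $2^{-l}\le\|\nu\|<2^{1-l}$. Lemma 2(ii) supplies $b$, and $b+1$ occurs in a fraction at least $1/n_l\ge\min\{1,A\|\nu\|\}$ of the menus. ∎

### 3.3 Goods and players

Each rank $a$ receives an independent uniformly random *name* $\omega_a:V\to\{1,\dots,K\}$. This is the only hidden information. A *letter* is a pair $(v,x)$ with $v\in V$ and $1\le x\le K$. The letters of $\omega_a$ are the pairs $(v,\omega_a(v))$. The names are *separated* if any two agree in at most $2|V|/K$ positions.

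A *block* is a progression $(v,v+d,\dots,v+(k-1)d)$ in $V$ with $d\ne0$. Let $\mathcal B$ be the set of blocks. Any two entries of a random block form a uniformly random pair of distinct positions.

The goods are *cards*. A card $z$ consists of a block $B$ and a number of *slots*, each holding a word in $\{1,\dots,K\}^B$. There are $N$ input slots, and $MJ$ output slots arranged in $M$ menus of length $J$. Thus

$$m=|V|(|V|-1)K^{k(N+MJ)}=|V|^{2+o(1)}.$$

Let $y_{z,v}(x)$ be the fraction of the input slots of $z$ that hold $x$ at position $v$. For $B'\subseteq B$, a slot *touches* rank $a$ on $B'$ if it agrees with $\omega_a$ somewhere on $B'$. It *shows* $a$ on $B'$ if it agrees with $\omega_a$ everywhere on $B'$.

A *test* is a pair $(L,G)$. Here $L$ is a set of at most $g^{21}$ ranks, and $G$ is a set of at most $g^6|V|$ letters that contains at most $\gamma|V|$ letters of each name. A card *passes* the test on $B'$ if the following hold, where touching and showing refer to $B'$.

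**(a)** No output slot holds a letter of $G$ at a position of $B'$.

**(b)** Every slot that touches a rank of $L$ shows that rank.

**(c)** Choose any input slots, and for each a rank of $L\setminus\{R-1\}$ that it shows. Give each choice mass $1/N$, and call the resulting measure $\nu$. Suppose that $\|\nu\|\ge\eta_0$, $\mu\ge\nu$ and $\|\mu\|\le1/\varepsilon$. Then at least a fraction $\min\{1,A\|\nu\|\}$ of the menus have a *marked* slot. A slot $j$ is marked if, for some $b\in Z(\mu)\cap\mathrm{hull}(\nu)$, it shows $b+1$, and no slot $j'\ge j$ of its menu shows a rank of $L$ that is at most $b$.

Fix a gauge $\sigma$, a letter $(v,x)$, a test, and a block $B\ni v$. Define

$$\ell_B(p)=|\mathcal B|\sum_{z\text{ on }B}\chi(z)\,h_\sigma(y_{z,v}(x))\,p_z,$$

where $\chi(z)=1$ if $z$ passes the test on $B\setminus\{v\}$, and $\chi(z)=\delta$ otherwise. The *price index* of the letter is

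$$s_{\sigma,v,x}(p)=\delta\|p\|+\min_{(L,G)}\Big\{g^{-23}|L|\,\|p\|+\operatorname*{avg}_{B\ni v}\min\{\|p\|,\ell_B(p)\}\Big\}. \tag{7}$$

It is a minimum of finitely many linear functions with positive coefficients. The empty test and (5) give

$$\delta\|p\|\le s_{\sigma,v,x}(p)\le(1+\delta)\|p\|,\qquad s_{\sigma,v,x}\le e^{2\lambda}s_{\sigma',v,x}. \tag{8}$$

There are two kinds of players.

*Card players* are indexed by $(z,i,\xi,\sigma)$. We regard $(i,\xi,\sigma)$ as random. The menu $i$ and the gauge $\sigma$ are uniform. The entries of $\xi=(\xi_1,\dots,\xi_J)$ are geometric, with $\Pr[\xi_j\ge t]=(1-1/T)^t$ for integers $t\ge0$, and are truncated at $T^3$. All these choices are independent. The player owns the fraction $\frac{T}{T+1}\Pr(i,\xi,\sigma)$ of good $z$. If $z$ is on block $B$ and $z_{ij}$ is the word in slot $j$ of menu $i$, her cost function is

$$c_{z,i,\xi,\sigma}(p)=\sum_{j=1}^J\Lambda^{2j}e^{T^2\xi_j}\operatorname*{avg}_{v\in B}s_{\sigma,v,z_{ij}(v)}(p). \tag{9}$$

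*Start players* are indexed by $\sigma$. Each owns the fraction $1/((T+1)q\lambda)$ of every good, and has cost function $\operatorname{avg}_{v\in V}s_{\sigma,v,\omega_0(v)}(p)$.

Each cost function has the form $\min_{a\in\mathcal A}a^Tp$ for a finite set $\mathcal A$ of positive vectors. It is therefore the cost function of the piecewise linear utility

$$u(x)=\max\Big\{\sum_{a\in\mathcal A}t_a:\ \sum_{a\in\mathcal A}t_aa\le x,\ t\ge0\Big\}.$$

On $\Delta$, all costs lie between $g^{-2}$ and $g$. So the concentration is at most $g^3$. Also $n\le m^2$.

The oracle breaks ties as follows. Fix an order of all pairs $(L,G)$, independent of the names. In each instance of (7), the oracle selects the first minimizing test. In each inner minimum, it selects $\|p\|$ in case of a tie. It returns the coefficient vector of the resulting linear function.

For a list $y$, its card on $B$ holds the restrictions to $B$ of the names of its entries and of its menus. Let $r^y\in\Delta$ put price $1/|\mathcal B|$ on this card in every block.

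**Lemma 4.** *If the names are separated, then for every list $y$, rank $a$, position $v$ and gauge $\sigma$,*

$$s_{\sigma,v,\omega_a(v)}(r^y)\ge(1-\delta)\,h_\sigma(y(a)).$$

*Proof.* Fix a test. Call a position bad if a name in the menus of $y$ has a letter of $G$ there. Call it bad also if the names of two distinct ranks agree there, one from $L$ and one from $y$ or its menus. The fraction of bad positions is at most $MJ\gamma+g^{21}(N+MJ)\cdot2/K\le\delta/k$. So at most a fraction $\delta$ of the blocks through $v$ contain a bad position other than $v$.

On every other block, the card of $y$ satisfies (a) and (b) on $B\setminus\{v\}$, and a slot shows a rank of $L$ only if it was filled with that rank. Lemma 3 and the sorting of the menus give (c). On these blocks, $\ell_B(r^y)\ge h_\sigma(y(a))$. ∎

## 4 Analysis of the Market

### 4.1 Decoding a price vector

Fix $p\in\Delta$ and assume that the names are separated. Indices are evaluated at $p$ unless stated otherwise. Write

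$$\bar s_\sigma(a)=\operatorname*{avg}_{v\in V}s_{\sigma,v,\omega_a(v)},\qquad s_{\sigma,B}(a)=\operatorname*{avg}_{v\in B}s_{\sigma,v,\omega_a(v)}.$$

Let $\Gamma$ be the set of letters with $s_{0,v,x}\ge\tau$. Let $L$ be the set of ranks whose names have at least $\gamma|V|$ letters in $\Gamma$. Let $G$ be $\Gamma$ with the letters of these names removed.

**Lemma 5.** *The pair $(L,G)$ is a test. There are a family of good blocks and a set $\mathcal Z$ of cards on good blocks with the following properties.*

*(i) On a good block $B$, no two names of $L$ agree at any position, and $|s_{\sigma,B}(a)-\bar s_\sigma(a)|\le\delta$ for all $a\in L$ and all $\sigma$.*

*(ii) Every card in $\mathcal Z$ passes $(L,G)$ on its whole block.*

*(iii) Let $y_z(a)$ be the fraction of input slots of $z$ that show $a$ on its whole block. For $a\in L$,*

$$\bar s_\sigma(a)\le C_\sigma(a)+6\delta,\qquad\text{where }C_\sigma(a)=\sum_{z\in\mathcal Z}p_z\,h_\sigma(y_z(a)).$$

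*Proof.* At most $N$ letters at a position occur in the inputs of a card. So the empty test gives

$$\operatorname*{avg}_{v}\sum_x(s_{\sigma,v,x}-\delta)\le N. \tag{10}$$

Hence $|\Gamma|\le4g^5|V|$. If $L$ contained $g^{21}$ ranks, separation would give them at least $(g^{21}\gamma-g^{42}/K)|V|>4g^5|V|$ distinct letters in $\Gamma$. So $|L|<g^{21}$, and $(L,G)$ is a test.

Call a block good if it satisfies (i). Two names of $L$ agree in at most a fraction $2g^{-18}$ of the positions, counting all pairs together. So the first condition of (i) fails with probability at most $2kg^{-18}\le\delta$.

By the same bound, together with (8) and (10), we have $\sum_{a\in L}(\bar s_\sigma(a)-\delta)\le N+2g^{-18}|L|\le2N$. Distinct entries of a random block give nonpositively correlated samples. So $s_{\sigma,B}(a)$ has variance at most $(\bar s_\sigma(a)-\delta)/k$. By Chebyshev's inequality, the second condition of (i) fails with probability at most $2q\lambda N/(k\delta^2)\le\delta$.

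Let $\mathcal Z$ consist of the cards on good blocks $B$ that pass on $B\setminus\{v\}$ for more than $g$ positions $v\in B$. Any two such positions already imply (a) and (b) on $B$.

To check (c), fix $\nu$ and $\mu$. Call $v$ exceptional if some output slot differs from some $\omega_{b+1}$, with $b\in Z(\mu)$, at $v$ and nowhere else on $B$. There are at most $MJ|Z(\mu)|<g$ exceptional positions. So the card passes on $B\setminus\{v\}$ for a position $v$ that is not exceptional. By the choice of $v$ and by (b), slots marked on $B\setminus\{v\}$ are marked on $B$. This proves (ii).

For (iii), insert the test $(L,G)$ in (7), with $x=\omega_a(v)$, and average over $v$. The first two terms contribute at most $2\delta$. Blocks that are not good contribute at most $2\delta$, because of the inner minimum. Cards on good blocks outside $\mathcal Z$ contribute at most $g/k+\delta\le2\delta$. For $z\in\mathcal Z$, condition (b) gives $y_{z,v}(\omega_a(v))=y_z(a)$ at every position of its block. These cards contribute at most $C_\sigma(a)$. ∎

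Call $a\in L$ *expensive* if $\bar s_0(a)\ge2\tau$, and let $H$ be the set of expensive ranks. We record three consequences of Lemma 5.

First, (8) gives $\bar s_\sigma(a)\ge2\tau e^{-2\lambda}$ for $a\in H$. Therefore

$$\bar s_\sigma(a)+\delta\le(1+O(1/T))\,C_\sigma(a)\qquad(a\in H). \tag{11}$$

Second, let $\eta_1=(\tau e^{-\lambda}/2)^2$. By (5), $h_0(\eta)\le\tau/2+\eta/\eta_1$. For $a\in H$ we have $C_0(a)\ge\tau$, so $\sum_{z\in\mathcal Z}p_zy_z(a)\ge\tau\eta_1/2$. Since $\sum_{a\in L}y_z(a)\le1$,

$$|H|\le2/(\tau\eta_1)\le N/2. \tag{12}$$

Third, consider an output slot of a card in $\mathcal Z$ that shows no expensive rank. If it shows a rank of $L$, Lemma 5(i) applies. Otherwise, by (a) and (b), it holds no letter of $\Gamma$. In both cases,

$$\text{the average over the block of its indices in gauge 0 is at most }3\tau. \tag{13}$$

### 4.2 Prices that miss the last rank have a large load

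**Lemma 6.** *Suppose that the names are separated, that $p\in\Delta$ is the price vector of a $\theta$-equilibrium, and that $R-1\notin L$. Then $\theta\ge(1-o(1))\varphi T$.*

*Proof.* Put $\beta=(1+1/T)\theta$. We may assume $\beta\le T$. Multiply all incomes by $1+1/T$. A card player then has income $p_z\Pr(i,\xi,\sigma)$, and a start player has income $1/(Tq\lambda)$. By Lemma 1(i),

$$\sum_{\text{players}}\text{income}\cdot\frac{c(r)}{c(p)}\le\beta\|r\|\qquad\forall r\ge0. \tag{14}$$

Write $r^{(a)}$ for the vector $r^y$ of the list whose entries all equal $a$. Apply (14) to $r^{(0)}$ and the start player of gauge 0. Lemma 4 gives $\bar s_0(0)\ge T^{-3}$. By (8), a fraction at least $(T^{-3}-\tau)/2\ge\gamma$ of the letters of $\omega_0$ lie in $\Gamma$. So $0\in H$.

*Step 1: assigning income to ranks.* Given $(z,i,\xi)$, call slot $j$ the *winner* if its term in $c_{z,i,\xi,0}(p)$ is at least $e^{T^2}$ times every other term. By (8), in every gauge the other terms then total at most $1/T$ times the winner's term.

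For every $z$ and $i$, a winner exists with probability at least $1-2/T$. To see this, first ignore the truncation, and condition on all shifts except $\xi_j$. Term $j$ is a largest term exactly when $\xi_j$ reaches some threshold, and it wins if $\xi_j$ exceeds that threshold. By memorylessness, its probability of winning is at least $1-1/T$ times its probability of being largest. Now sum over $j$. Truncation matters with probability at most $Je^{-T^2}\le1/T$.

For $a\in H$, define

$$\pi(a)=\frac{\mathbf 1[a=0]}{T}+\sum_{z\text{ on a good block}}p_z\Pr_{i,\xi}[\text{there is a winner and it shows }a].$$

Put $F(a)=\sum_{a'>a}\pi(a')$. Lemma 4, Lemma 5(i), (11) and (14) give, for every list $y$,

$$\beta\ge(1-O(1/T))\sum_{a\in H}\pi(a)\operatorname*{avg}_\sigma\frac{h_\sigma(y(a))}{C_\sigma(a)}. \tag{15}$$

Group the ranks with $\pi(a)>0$ by the value of $\lfloor T\ln(F(a)+\zeta)\rfloor$. There are at most $2T^2$ groups. For a group $I$, write $\pi(I)$ for its total and $\mu_I(a)=\pi(a)/\pi(I)$ for $a\in I$. Since $\sum_a\pi(a)\ge1/T$,

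$$\sum_I\frac{\pi(I)}{F(\min I)+\zeta}\ge e^{-1/T}\sum_a\ln\Big(1+\frac{\pi(a)}{F(a)+\zeta}\Big)\ge e^{-1/T}(T-\ln T). \tag{16}$$

*Step 2: a card that covers a group sends income to later ranks.* Fix a group $I$, and put $\mu=\mu_I$ and $t=\min I$. For $z\in\mathcal Z$, let $\nu_z$ be the restriction of $y_z$ to

$$I_z=\{a\in I:\ y_z(a)\le\mu(a)/\varepsilon\}.$$

Define

$$X=\sum_{z\in\mathcal Z:\ \|\nu_z\|\ge\eta_0}p_z\min\{1,A\|\nu_z\|\}.$$

We claim that

$$F(t)\ge(1-2/T)X-\zeta/2. \tag{17}$$

Apply condition (c) to $\nu_z$ and the measure $\mu/\varepsilon$. This is allowed because $R-1\notin L$. Consider the triples $(z,i,\xi)$ in which $z$ occurs in the sum defining $X$, menu $i$ has a marked slot, and there is a winner. Their total weight, with weights $p_z\Pr(i,\xi)$, is at least $(1-2/T)X$.

Call such a triple *wasted* if its winner does not show an expensive rank greater than $t$. Take a wasted triple, and let its marked slot $j$ show $b+1$, where $b\ge t$.

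- If the winner precedes slot $j$, its term in gauge 0 is at most $2\Lambda^{2j-1}$.
- Otherwise the winner shows no rank of $L$ that is at most $b$. So it shows no expensive rank at all. By (13), its term is at most $3\tau\Lambda^{2J+1}\le1$.

In either case, $c_{z,i,\xi,0}(p)\le4\Lambda^{2j-1}$.

Let $r$ be the sum of the vectors $r^{(b'+1)}$ over all $b'\in Z(\mu/\varepsilon)$ with $b'<R-1$. Lemma 4 gives $c_{z,i,\xi,0}(r)\ge\Lambda^{2j}/2$. Apply (14) to the players of gauge 0. The wasted triples have total weight at most $8q\lambda\beta|Z(\mu/\varepsilon)|/\Lambda\le\zeta/2$. All other triples under consideration contribute to $F(t)$. This proves (17).

*Step 3: bounding the indices of a group.* Put

$$\psi(x)=\min\{1+x/T,\ e^\lambda x^{1-\varphi}\}.$$

If $\sigma$ is flat at $\mu(a)$, then (5) and (6) give

$$\frac{C_\sigma(a)}{h_\sigma(\mu(a))}\le\Phi(a):=\sum_{z\in\mathcal Z}p_z\,\psi\Big(\frac{y_z(a)}{\mu(a)}\Big). \tag{18}$$

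Fix $z$, and consider $\sum_{a\in I}\mu(a)\psi(y_z(a)/\mu(a))$. The ranks outside $I_z$ contribute at most $e^\lambda\varepsilon^\varphi=o(\zeta)$. By the first term of $\psi$, and by Hölder's inequality for the second, the ranks in $I_z$ contribute at most

$$\min\{1+1/T,\ e^\lambda\|\nu_z\|^{1-\varphi}\}.$$

This is at most $\zeta e^{-\lambda}$ if $\|\nu_z\|<\eta_0$. Otherwise it is at most $(1+1/T)\min\{1,A\|\nu_z\|\}$. Summing over $z$ and using (17),

$$\sum_{a\in I}\mu(a)\Phi(a)\le(1+1/T)X+o(\zeta)\le(1+O(1/T))(F(t)+\zeta). \tag{19}$$

*Step 4: one list is overloaded by all groups together.* Form a list $y$ that contains each $a\in I$ at least $\lceil N\mu_I(a)/(4T^2)\rceil$ times, for every group $I$. By (12), this takes at most $N$ entries. By (6), $h_\sigma(y(a))\ge h_\sigma(\mu_I(a))$ whenever $\sigma$ is flat at $\mu_I(a)$.

Keep only these gauges in (15). Then use (18), Jensen's inequality within each group, and (19):

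$$\beta\ge(1-o(1))\,\varphi\sum_I\pi(I)\sum_{a\in I}\frac{\mu_I(a)}{\Phi(a)}\ge(1-o(1))\,\varphi\sum_I\frac{\pi(I)}{F(\min I)+\zeta}.$$

The lemma follows from (16). ∎

### 4.3 Each query reveals one name

**Lemma 7.** *Let a randomized algorithm make at most $2^{m^{1/3}}$ queries and output $p\in\Delta$. With probability at least $1-2^{-m^{1/3}}$, the names are separated and the set $L$ decoded from $p$ does not contain $R-1$.*

*Proof.* Fix the algorithm's coins, normalize its queries to lie in $\Delta$, and count its output as a last query. Since $m^{1/3}=|V|^{2/3+o(1)}$, the number of queries is less than $R-1$.

Define a *level-$t$ test* in the same way as a test, with two changes. We require $L\subseteq\{0,\dots,t-1\}$, and we impose the intersection bound on $G$ only for $\omega_0,\dots,\omega_t$. Whether a card passes such a test depends only on these names.

Simulate the algorithm, answering its $t$th query $p^t$ with the minima in (7) taken over level-$t$ tests. Then $p^t$ depends only on $\omega_0,\dots,\omega_{t-1}$. The minimizing tests at step $t$ depend only on $\omega_0,\dots,\omega_t$. We show that the simulation almost always agrees with the real run.

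Fix $t$, a gauge $\sigma$, and a letter $(v,x)$. For $B\ni v$, let $m_B$ be $\ell_B(p^t)$ computed with $\chi\equiv1$. Let $f_B(a)$ be the fraction of $m_B$ contributed by cards with a slot that touches $a$ on $B\setminus\{v\}$. Set $f_B(a)=0$ if $m_B=0$. Put $f(a)=\operatorname{avg}_{B\ni v}f_B(a)$.

For $a\ge t$, the name $\omega_a$ is independent of $p^t$. Take a union bound over the position $v'\ne v$ at which a slot agrees with $\omega_a$. This bounds $f(a)$ by a sum of independent variables, one for each $v'$. Each lies in $[0,k/|V|]$, and their total mean is at most $k(N+MJ)/K\le3g^{-45}$.

Hoeffding's inequality says that a sum of $n'$ independent variables in $[0,b]$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/(n'b^2))$. Hence each of the following events has probability at most $\exp(-|V|/g^{120})$:

1. $f(a)\ge g^{-25}$, for a given $t$, gauge, letter and $a\ge t$;
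2. the set $G$ of the first minimizing level-$t$ test contains more than $\gamma|V|$ letters of $\omega_a$, for a given $t$, gauge, letter and $a>t$;
3. the set $\Gamma$ computed from the simulated indices at the last step contains at least $\gamma|V|$ letters of $\omega_{R-1}$;
4. a given pair of names is not separated.

For events 2 and 3, we used that the set has at most $g^6|V|$ letters and is independent of the name in question. The size bound for $\Gamma$ holds in the simulation because it uses only the empty test.

There are at most $4R^2m=\exp(O(|V|^{3/4}))$ events, while $|V|/g^{120}=|V|^{1-o(1)}$. So, with the claimed probability, none occurs. Assume this.

Consider a real test whose set $L$ contains a rank $a\ge t$. Deleting $a$ from $L$ does not affect any card that fails to touch $a$ on $B\setminus\{v\}$. So $\ell_B(p^t)$ increases by at most $f_B(a)m_B$. Since $\ell_B(p^t)\ge\delta m_B$, the quantity $\min\{1,\ell_B(p^t)\}$ increases by at most $f_B(a)/\delta$. Its average therefore increases by less than $g^{-23}$, while the penalty in (7) falls by $g^{-23}$.

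Thus every minimizing real test has $L\subseteq\{0,\dots,t-1\}$, and so is a level-$t$ test. Conversely, the first minimizing level-$t$ test is a real test, since event 2 does not occur. The two first minimizers therefore coincide.

By induction on $t$, the simulation and the real run have the same queries, indices and answers. Since event 3 does not occur, $R-1\notin L$. ∎

*Proof of Theorem 2.* Given $\kappa$, take the largest $T$ with $g^3\le\kappa$. Applying (4) at $T$ and at $T+1$ gives

$$\ln\ln\kappa=\frac{\varphi T}{1-\varphi}+O(\sqrt T).$$

Also $\kappa\le\exp(g)\le m\le\exp(3g^{17})\le\exp(\kappa^6)$. Part 1 was verified in Section 3.3.

By Lemmas 6 and 7, except with probability $2^{-m^{1/3}}$, the output prices can belong to a $\theta$-equilibrium only if

$$\theta\ge(1-o(1))\varphi T=(1-\varphi-o(1))\ln\ln\kappa.$$

For large $\kappa$, this exceeds $(1-2\varphi)\ln\ln\kappa$. ∎

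Since $\ln\ln\ln m\le\ln\ln\kappa+\ln6$ in Theorem 2, we obtain the following.

**Corollary 1.** *For every fixed $c<1$ and infinitely many $m$, finding a $(c\ln\ln\ln m)$-equilibrium with constant success probability requires more than $2^{m^{1/3}}$ demand queries in the worst case.*

## 5 The Tax Path

Ye's path [20, Section 4] extends directly to homogeneous utilities. A point with tax rate $0<\mu\le1$ is a pair $(p,x)$ such that $x$ solves

$$\begin{array}{ll}\text{maximize}&\mu\sum_{i,j}\ln x_{ij}+(1-\mu)\sum_i(p^Tw_i)\ln u_i(x_i)\\ \text{subject to}&\sum_ix_i=e,\end{array}$$

and $p$ is a vector of Lagrange multipliers for the constraints. At $\mu=1$ the solution is explicit: all goods are divided equally.

**Corollary 2.** *For every fixed $0<\mu<1$ and infinitely many $m$, finding a point with tax rate $\mu$, with constant success probability, requires more than $2^{m^{1/3}}$ demand queries in the worst case over markets with homogeneous concave utilities.*

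*Proof.* The bundle $x_i$ maximizes

$$\mu\sum_j\ln x_{ij}+(1-\mu)(p^Tw_i)\ln u_i(x_i)-p^Tx_i.$$

Replace it by $x_i+ta$, where $u_i(a)\ge1$ and $t\downarrow0$. The barrier does not decrease, and $u_i(x_i+ta)\ge u_i(x_i)+t$. Hence $(1-\mu)p^Tw_i/u_i(x_i)\le p^Ta$. Minimizing over $a$ shows that $(p,x)$ is a $1/(1-\mu)$-equilibrium. Corollary 1 applies. ∎

## 6 Final Remarks

Theorems 1 and 2 determine the threshold as a function of $\kappa$. They do not determine it as a function of $m$ alone, where they leave a gap between $\ln\ln\ln m$ and $\ln\ln m$. The gap arises because our markets have exponentially many goods in terms of $\kappa$.

The lower bound concerns demand queries, and its utilities have a very large number of linear pieces. It makes no claim about explicitly given Leontief markets, or about Ye's self-dual weighted analytic center of an explicitly given polytope. Whether a constant factor is possible in polynomial time for those inputs is not settled here.

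Finally, the bundles produced in Theorem 1 may cost more than their owners' incomes, as Ye's inflated problem permits. We do not know whether the factor $(1+o(1))\ln\ln\kappa$ can also be attained with affordable bundles.
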